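# Average Kernel Sizes without Ground Truth – Minimax Rates under Bounded Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average kernel size determines the best achievable reconstruction error of an inverse problem up to a factor of two. Gottschling, Iagaru, Gawlikowski and Sgouralis compute it from samples of feasible signals, and ask for estimators that need no ground truth. We determine how far this requirement can be removed for the model $y=x+e$ in fixed dimension $d$. The signal has an arbitrary unknown law on a ball. The noise has a known density that is bounded, of bounded variation and supported in a ball. From $K$ true signals, the $p$-th power of the kernel size of order $p$ can be estimated at rate $K^{-1/2}$. From $K$ measurements alone, the optimal worst-case rate over such noise laws, with fixed and sufficiently large bounds, depends on the parity of $p$. If $p$ is an even integer and $d\ge2$, it is $K^{-1/3}$ up to logarithms. For every other $p\ge1$ it is $(\log K)^{-p}$, and the reconstruction error cannot be certified within any prescribed factor at a level of order $1/\log K$. For each fixed smooth noise density, the optimal exponent is $1/2$ for even $p$ and $0$ otherwise. The upper bounds rest on a convolution inequality that needs no assumption on the zeros or decay of the Fourier transform of the noise.

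**Keywords.** Inverse problems, accuracy bounds, self-supervised learning, minimax lower bounds, deconvolution

## 1 Introduction

When several signals can produce the same measurement, no reconstruction method is exact. The average kernel size of [1, 2] measures this ambiguity by the mean distance between two signals that share a measurement. Half of it bounds the error of every method from below, and the best method has error at most the whole of it. It can therefore tell us whether a reconstruction method still has room for improvement.

### 1.1 Can an accuracy limit be certified without seeing a signal?

The procedure of [1] needs samples of signals, whereas self-supervised imaging has access only to measurements [5]. The discussion in [1] proposes to estimate the kernel size in this setting as well.

One could first estimate the law of the signal and then apply [1]. The first step is a deconvolution problem, which can require superpolynomially many measurements. We show that this cost is avoidable for the root mean squared error and unavoidable for the mean absolute error. Even in the first case, the absence of ground truth can change the exponent of the rate.

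## 2 Overview of the paper

### 2.1 Problem outline

We consider the forward model $F(x,e)=x+e$, with signal and noise in the closed Euclidean unit ball $\mathbb B\subset\mathbb R^d$. Section 4 treats $F(x,e)=Ax+e$.

Let $X$ have law $\mu$, let $e$ be independent of $X$ with density $\rho$, and put $Y=X+e$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. For $p\in[1,\infty)$ define
$$
\kappa_p(\mu)=\mathbb E|X-X'|^p,\qquad c_{\lim}(\mu,p)=\inf_\phi\big(\mathbb E|X-\phi(Y)|^p\big)^{1/p},
$$
where $\phi$ ranges over measurable maps. Thus $\kappa_p$ is the $p$-th power of the average kernel size, the quantity approximated in [1, Theorem 5.1]. The accuracy bounds of [2, Theorem 3.9] read
$$
\tfrac12\kappa_p(\mu)^{1/p}\le c_{\lim}(\mu,p)\le\kappa_p(\mu)^{1/p}. \tag{2.1}
$$
For $p=2$, the minimum mean squared error is exactly $\kappa_2/2$.

Our task is to estimate $\kappa_p(\mu)$ from $\rho$ and independent copies $y_1,\dots,y_K$ of $Y$.

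### 2.2 Challenges for computing accuracy bounds from measurements

*(i) The noise hides fine structure.* Signal laws that differ only at high frequencies can give almost identical measurement laws.

*(ii) Fourier inversion is unstable.* The general formula for $\mathbb E[X\mid Y]$ in terms of the law of $Y$ involves $\nabla\hat\rho/\hat\rho$ [9]. For bounded noise, $\hat\rho$ can have zeros and can decay faster than every power.

*(iii) Rare measurements matter.* The ambiguity of rare measurements may be visible only through small perturbations of frequent ones. Our lower bound for even $p$ exploits this.

### 2.3 Contributions

**Main result 2.1 (Rates with and without ground truth – Section 3).** Fix $d$ and a sufficiently large bound on the height and variation of the known noise density. The minimax error for $\kappa_p$ over all signal laws on $\mathbb B$ is as follows.

| Data and noise | $p$ an even integer | all other $p\ge1$ |
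|---|---|---|
| true signals, any noise in the class | $K^{-1/2}$ | $K^{-1/2}$ |
| measurements, worst noise in the class | $K^{-1/3}$ up to logarithms, if $d\ge2$ | $(\log K)^{-p}$ |
| measurements, any fixed $C^\infty$ noise | $K^{-1/2+o(1)}$ | $K^{-o(1)}$ |

In the second row the worst noise density may depend on $K$.

### 2.4 Outlook and impact

In this model, the bounds (2.1) for even $p$ can be certified from polynomially many measurements. For other $p$, the obstruction is not specific to the kernel size or to the factor two. We construct problems that are nearly indistinguishable from their measurements, but whose accuracy limits differ by any prescribed factor.

### 2.5 Outline

Section 3 gives the estimator and the theorems. Section 4 discusses particular models, Section 5 earlier work and Section 6 limitations. The proofs are in Section 7, after the references.

## 3 Main results

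### 3.1 Problem formulation

Let $\mathcal P$ be the set of probability measures on $\mathbb B$. Let $\mathcal N(B)$ be the set of probability densities $\rho$ on $\mathbb R^d$ that are supported in $\mathbb B$ and satisfy
$$
\rho\le B,\qquad \|\rho(\cdot-t)-\rho\|_1\le B|t|\quad\text{for all }t\in\mathbb R^d .
$$
The measurement density is $f_\mu=\mu*\rho$. Define
$$
R_K(\rho,p)=\inf_{\hat\kappa}\sup_{\mu\in\mathcal P}\mathbb E\,|\hat\kappa(y_1,\dots,y_K)-\kappa_p(\mu)|,\qquad
R^*_K(B,p)=\sup_{\rho\in\mathcal N(B)}R_K(\rho,p).
$$
Estimators may depend on $\rho$.

Unless stated otherwise, the constants $c,C>0$ and the meaning of "large $K$" depend only on $d,p,B$. The constant $B_0$ depends only on $d$. We write $\|\nu\|$ for the total variation norm of a signed measure, and $\mathrm{TV}(P,P')=\frac12\|P-P'\|$.

### 3.2 An algorithm for computing the average kernel size from measurements

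If $p$ is even, then $|x-x'|^p$ is a symmetric polynomial in the pair $(x,x')$. Diagonalizing its coefficient matrix gives
$$
|x-x'|^p=\sum_{i=1}^I c_i\,q_i(x)q_i(x'), \tag{3.1}
$$
where $c_i\in\mathbb R$ and the $q_i$ are real polynomials of degree at most $p$ with $|q_i|\le1$ on $\mathbb B$. The algorithm estimates how well each $q_i(X)$ can be predicted from $Y$.

**Algorithm 1** (input: $\rho$, an even $p$, and $y_1,\dots,y_K$).

1. Put $M=\lceil(K/\log^{2p+1}K)^{1/3}\rceil$. Choose a $1/M$-net $\Gamma\subset\mathbb B$ with at most $(3M)^d$ points.
2. Let $\Phi_i$ consist of the functions $((q_i\lambda)*\rho)/(\lambda*\rho)$, with $0/0=0$, where $\lambda$ is the empirical measure of an $M$-tuple from $\Gamma$.
3. For $\phi\in\Phi_i$, let $h_{i,\phi}$ be the function $h$ of least $L^2$ norm satisfying
$$
\Big|\int\big[h(x+e)-2q_i(x)\phi(x+e)+\phi(x+e)^2\big]\rho(e)\,de\Big|\le\frac1K\quad\text{for all }x\in\mathbb B. \tag{3.2}
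$$
4. Form $N=\lceil8\log(K\sum_i|\Phi_i|)\rceil$ disjoint blocks of $\lfloor K/N\rfloor$ measurements. Let $\hat J_{i,\phi}$ be the median of the block averages of $h_{i,\phi}$.
5. Return $\hat\kappa=\sum_ic_i\max_{\phi\in\Phi_i}\hat J_{i,\phi}$, clipped to $[0,2^p]$.

Steps 1–3 use only the forward model. The following inequality ensures that (3.2) has a solution of polylogarithmic norm.

**Theorem 3.1 (Stability of weighted convolutions).** Let a finite signed measure $\nu$ and a function $\rho\in L^2(\mathbb R^d)$ be supported in $\mathbb B$. For every unit vector $\theta$, all integers $0\le j\le n$ and every $R>0$,
$$
\big\|(\langle\theta,\cdot\rangle^j\nu)*\rho\big\|_2\le\frac{j!}{R^j}\binom nj e^{2R}\Big(\|\nu*\rho\|_2+\frac{2R^{n+1}}{(n+1)!}\|\nu\|\,\|\rho\|_2\Big).
$$

Thus, if the noise nearly annihilates $\nu$, it also nearly annihilates every fixed polynomial multiple of $\nu$.

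### 3.3 Sharp rates without ground truth

**Theorem 3.2 (Even exponents).** Let $p\ge2$ be an even integer and let $K$ be large.

(i) For all $\rho\in\mathcal N(B)$ and $\mu\in\mathcal P$, with probability at least $1-1/K$, Algorithm 1 satisfies
$$
|\hat\kappa-\kappa_p(\mu)|\le\varepsilon_K:=C\Big(\frac{\log^{2p+1}K}{K}\Big)^{1/3}.
$$
In particular, $R_K^*(B,p)\le2\varepsilon_K$.

(ii) If $d\ge2$ and $B\ge B_0$, then $R_K^*(B,p)\ge c\,(K\log K)^{-1/3}$.

By (2.1), the event in (i) gives the self-supervised accuracy bounds
$$
\tfrac12(\hat\kappa-\varepsilon_K)_+^{1/p}\le c_{\lim}(\mu,p)\le(\hat\kappa+\varepsilon_K)^{1/p}.
$$

**Theorem 3.3 (All other exponents).** Suppose that $p\ge1$ is not an even integer.

(i) For large $K$, we have $R_K^*(B,p)\le C(\log K)^{-p}$.

(ii) Let $B\ge B_0$ and $a>1$. There are $c_a>0$ and $K_a$ such that, for each $K\ge K_a$, some $\rho\in\mathcal N(B)$ and $\mu_0,\mu_1\in\mathcal P$ satisfy
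$$
\mathrm{TV}\big(f_{\mu_0}^{\otimes K},f_{\mu_1}^{\otimes K}\big)\le\tfrac1{10},\qquad
\kappa_p(\mu_1)\ge a\,\kappa_p(\mu_0),\qquad \kappa_p(\mu_1)\ge c_a(\log K)^{-p}.
$$
In particular, $R_K^*(B,p)\ge c(\log K)^{-p}$ for large $K$.

By (2.1), the two accuracy limits in (ii) differ by a factor of at least $a^{1/p}/2$. The larger one is at least a constant multiple of $1/\log K$.

### 3.4 Fast rates

**Theorem 3.4 (Fixed smooth noise).** Let $\rho\in C^\infty(\mathbb R^d)$ be a probability density supported in $\mathbb B$, and let $p\ge1$. Then
$$
\lim_{K\to\infty}\frac{-\log R_K(\rho,p)}{\log K}=\begin{cases}1/2&\text{if $p$ is an even integer,}\\0&\text{otherwise.}\end{cases}
$$

**Proposition 3.5 (Comparison with ground truth).** Let $p\ge1$ and $\rho\in\mathcal N(B)$. If $\mu_K$ is the empirical measure of $K$ independent signals from $\mu\in\mathcal P$, then
$$
\mathbb E|\kappa_p(\mu_K)-\kappa_p(\mu)|\le CK^{-1/2}.
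$$
Every estimator based on $K$ signal–measurement pairs has worst-case error at least $c'K^{-1/2}$, where $c'=c'(\rho,p)>0$.

## 4 Accuracy bounds for particular models

**Noise.** The uniform law on any convex body in $\mathbb B$ belongs to $\mathcal N(B)$ for some $B$. So does a nondegenerate Gaussian law conditioned on such a body.

**Linear forward models.** Let $F(x,e)=Ax+e$ with $\|A\|\le1$. Suppose first that $Av=0$ for a unit vector $v$. The signal laws $\delta_0$ and $\frac12(\delta_v+\delta_{-v})$ give the same measurement law and different kernel sizes. Hence no consistent estimator exists without further assumptions.

If $A$ is injective, put $U=AX$, so that $|X-X'|=|A^\dagger(U-U')|$. Our upper bounds use the distance only through the representations (7.3) and (7.4) below. Both survive this linear substitution. The upper bounds therefore hold for every injective $A$, with constants depending on $A$.

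## 5 Relation to previous work

The average kernel size comes from [2], and its finite-sample form from [1]. Later work applies kernel sizes to regression and classification [3] and to hallucinations [4]. These computations use samples of signals or targets.

Expressing a posterior mean through the law of the observations goes back to Robbins [6]. For Gaussian noise, the identities of Brown [7] and Stein [8] express quadratic risks in this way. Jiang and Zhang [11] control the distance between posterior means by the Hellinger distance between measurement laws, with a logarithmic loss. This Gaussian result is the closest precedent for Theorem 3.1. Other additive noise laws are treated by Raphan and Simoncelli [9] and by Pensky [10]. We know of no earlier polynomial rate for the Bayes risk that holds uniformly over a class such as $\mathcal N(B)$, and of no earlier cube-root lower bound for it.

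Logarithmic rates are classical in deconvolution [12], and Meister [13] uses compact support to deal with zeros of $\hat\rho$. A distinction between even and other exponents was found for $L_r$ norms in Gaussian white noise by Lepski, Nemirovski and Spokoiny [14]; see also [15]. Theorem 3.3 uses their idea of moment matching.

The other tools are standard: Mahler's measure [16], Maurey's sampling argument [17], duality for linear functionals [18], median-of-means estimation [19], testing against mixtures [20] and Ehrenpreis cutoff functions [21].

## 6 Discussion and conclusion

For bounded additive noise of known density in $\mathcal N(B)$, the bounds of [1] have a self-supervised version. In the worst case over the class, its sample cost is polynomial exactly when $p$ is an even integer.

Our results concern the number of measurements. Algorithm 1 is not computationally efficient, and its constants depend on the dimension. The two bounds in Theorem 3.2 differ by logarithms. For $d=1$ and even $p$, we only place the worst-case exponent between $1/3$ and $1/2$. The noise in the cube-root example depends on $K$, and we do not determine the rate for uniform noise on a ball.

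## 7 Proofs

### 7.1 Preliminaries

The definition of $\kappa_p$ makes sense for any joint law of $(X,Y)$ with $X\in\mathbb B$. Suppose $Y$ has density $f$. For complex functions $q,\phi$ bounded by $1$, put
$$
g_q=f\,\mathbb E[q(X)\mid Y=\cdot\,],\qquad Q_q=\int\frac{|g_q|^2}{f},\qquad J_{q,\phi}=\int\big(2\operatorname{Re}(\bar\phi g_q)-|\phi|^2f\big).
$$
In our model, $g_q=(q\mu)*\rho$. Completing the square gives
$$
Q_q-J_{q,\phi}=\int|\phi-g_q/f|^2f. \tag{7.1}
$$
Hence $Q_q=\max_{|\phi|\le1}J_{q,\phi}$. For two joint laws it follows that
$$
\max\big(|J_{q,\phi}-J'_{q,\phi}|,\ |Q_q-Q_q'|\big)\le2\|g_q-g_q'\|_1+\|f-f'\|_1. \tag{7.2}
$$
All our densities are supported in a fixed bounded set, so these $L^1$ norms are at most a constant times the $L^2$ norms.

For even $p$, equation (3.1) and conditional independence give
$$
\kappa_p=\sum_ic_iQ_{q_i}. \tag{7.3}
$$

For general $p$, choose $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $2\mathbb B$. The function $\zeta(z)=|z|^p(\chi(z)-\chi(2z))$ belongs to $C_c^\infty$, and
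$$
|z|^p\chi(z)=\sum_{j\ge0}2^{-jp}\zeta(2^jz).
$$
Write $e_\xi(x)=e^{i\langle\xi,x\rangle}$. Fourier inversion of this sum, together with the rapid decay of $\hat\zeta$, gives an integrable function $\alpha$ such that
$$
\kappa_p=\int\alpha(\xi)Q_{e_\xi}\,d\xi,\qquad\int_{|\xi|>R}|\alpha|\le C(1+R)^{-p}\quad(R\ge0). \tag{7.4}
$$

We also use the following testing bound [20, Chapter 2]. Suppose $\kappa_p$ is at least $\beta+\Delta$ on one family of signal laws and at most $\beta$ on another. If mixtures of the corresponding sample laws are within total variation distance $1/2$, then every estimator has worst-case expected error at least $\Delta/8$. This follows by thresholding the estimator at $\beta+\Delta/2$.

### 7.2 Proof of Theorem 3.1

For $\omega\in\mathbb R^d$ and $z\in\mathbb C$, define
$$
u_\omega(z)=\int e^{z\langle\theta,x\rangle-i\langle\omega,x\rangle}d\nu(x),\qquad v_\omega(z)=\int e^{z\langle\theta,x\rangle-i\langle\omega,x\rangle}\rho(x)\,dx.
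$$
Let $U_\omega,V_\omega$ be their Taylor polynomials of order $n$ at $z=0$. Norms in $\omega$ refer to the measure $d\omega/(2\pi)^d$.

Fix $|z|=R$ and put $\tau=e^RR^{n+1}/(n+1)!$. Taylor's estimate for the exponential and Plancherel's theorem give
$$
|U_\omega(z)|\le e^R\|\nu\|,\qquad|u_\omega(z)-U_\omega(z)|\le\tau\|\nu\|,
$$
$$
\|v_\omega(z)\|_{L^2_\omega}\le e^R\|\rho\|_2,\qquad\|v_\omega(z)-V_\omega(z)\|_{L^2_\omega}\le\tau\|\rho\|_2.
$$
The product $u_\omega(z)v_\omega(z)$ is the Fourier transform of $e^{z\langle\theta,\cdot\rangle}(\nu*\rho)$, which is supported in $2\mathbb B$. Since $UV=uv-(u-U)v-U(v-V)$, we obtain
$$
\|U_\omega(z)V_\omega(z)\|_{L^2_\omega}\le D:=e^{2R}\Big(\|\nu*\rho\|_2+\frac{2R^{n+1}}{(n+1)!}\|\nu\|\|\rho\|_2\Big).
$$

For a polynomial $S$, let $m(S)$ be the geometric mean of $|S|$ on the circle $|z|=R$. This quantity is multiplicative and is at most the quadratic mean. By Jensen's formula, it equals the modulus of the leading coefficient times $\prod_l\max(R,|z_l|)$, where the $z_l$ are the roots. Vieta's formulas then give Mahler's inequality: if $\deg S\le n$, its $j$-th coefficient has modulus at most $\binom njR^{-j}m(S)$.

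Apply this to the $j$-th coefficient of $U_\omega$ and the constant coefficient of $V_\omega$. We get
$$
\frac{|u_\omega^{(j)}(0)\,v_\omega(0)|}{j!}\le\binom njR^{-j}m(U_\omega V_\omega)\le\binom njR^{-j}\Big(\int_0^{2\pi}|(U_\omega V_\omega)(Re^{it})|^2\frac{dt}{2\pi}\Big)^{1/2}.
$$
The function $u_\omega^{(j)}(0)v_\omega(0)$ is the Fourier transform of $(\langle\theta,\cdot\rangle^j\nu)*\rho$. Taking $L^2_\omega$ norms and using Fubini's theorem proves the claim. ∎

We record two consequences for $\rho\in\mathcal N(B)$, for which $\|\rho\|_2^2\le B$.

First take $R=1$ and $n=\lceil\log K\rceil$. Powers of linear forms span the polynomials. Hence, for each fixed polynomial $q$ of degree at most $p$ and large $K$,
$$
\|(q\nu)*\rho\|_2\le C(\log K)^p\|\nu*\rho\|_2+K^{-2}\|\nu\|. \tag{7.5}
$$

Next take $n\ge1$, $R=n/20$ and $|\xi|\le R$. Expanding $e_\xi$ to order $n$ and summing the bounds of the theorem gives
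$$
\|(e_\xi\nu)*\rho\|_2\le2^nD+\tau\|\nu\|\|\rho\|_2\le2^{n+1}D.
$$
We have $R^{n+1}/(n+1)!\le(e/20)^n$, $2e^{1/10}<3$ and $2e^{1/10}e/20<1/3$. Therefore
$$
\|(e_\xi\nu)*\rho\|_2\le C\big(3^n\|\nu*\rho\|_2+3^{-n}\|\nu\|\big)\qquad(|\xi|\le n/20). \tag{7.6}
$$

### 7.3 Proof of Theorem 3.2(i)

Fix $i$ and write $q=q_i$. Every $\phi\in\Phi_i$ satisfies $|\phi|\le1$.

**Step 1: the finite class suffices.** We claim that, for all $\mu\in\mathcal P$,
$$
0\le Q_q(\mu)-\max_{\phi\in\Phi_i}J_{q,\phi}(\mu)\le C/M. \tag{7.7}
$$
Rounding the signal to $\Gamma$ changes $f$ and $g_q$ by at most $C/M$ in $L^1$. By (7.2), we may assume that $\mu$ is supported on $\Gamma$.

Let $\lambda$ be the empirical measure of $M$ independent samples from $\mu$. Put $f'=\lambda*\rho$, $g'=(q\lambda)*\rho$ and $\phi=g'/f'\in\Phi_i$. Then
$$
f\phi-g_q=(f-f')\phi+(g'-g_q).
$$
At each point $y$, both $f'-f$ and $g'-g_q$ have second moment at most
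$$
M^{-1}\int\rho(y-x)^2d\mu(x)\le Bf(y)/M.
$$
By (7.1), the expected value of $Q_q-J_{q,\phi}$ is at most $4B\operatorname{vol}(2\mathbb B)/M$. This proves (7.7).

**Step 2: solving (3.2).** The functional $J_{q,\phi}$ extends linearly to signed measures on $\mathbb B$. By (7.5), for large $K$,
$$
|J_{q,\phi}(\nu)|\le L\|\nu*\rho\|_2+K^{-1}\|\nu\|,\qquad L=C(\log K)^p.
$$
Give the space of pairs $(g,\nu)$, with $g\in L^2$, the norm $L\|g\|_2+K^{-1}\|\nu\|$. The Hahn–Banach theorem extends $(\nu*\rho,\nu)\mapsto J_{q,\phi}(\nu)$ to a functional of norm at most $1$. Its first component is a function $h\in L^2$ with $\|h\|_2\le L$ and
$$
|J_{q,\phi}(\nu)-\langle h,\nu*\rho\rangle|\le\|\nu\|/K.
$$
Taking $\nu=\delta_x$ gives (3.2). The solutions of (3.2) form a closed convex set, so $h_{i,\phi}$ exists and has norm at most $L$. Integrating (3.2) against $\mu$ and using $f_\mu\le B$ gives
$$
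|\mathbb Eh_{i,\phi}(Y)-J_{q,\phi}(\mu)|\le1/K,\qquad\operatorname{Var}h_{i,\phi}(Y)\le BL^2.
$$

**Step 3: sampling error.** Since $|\Phi_i|\le(3M)^{dM}$, we have $N\le CM\log K\le K$ for large $K$. By Chebyshev's inequality, each block average deviates from its mean by more than $L\sqrt{8BN/K}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-N/8}$.

A union bound over $(i,\phi)$, together with (7.3) and (7.7), gives
$$
|\hat\kappa-\kappa_p(\mu)|\le\frac CM+C(\log K)^p\sqrt{\frac{M\log K}K}
$$
with probability at least $1-1/K$. The choice of $M$ gives $\varepsilon_K$. On the complementary event the error is at most $2^p$, which yields the bound in expectation. ∎

### 7.4 Proof of Theorem 3.2(ii)

We work in a fixed bounded subset of $\mathbb R^2$. For $d>2$, set the remaining signal coordinates to zero and give them independent uniform noise on a cube. This changes neither kernel sizes nor total variation distances. A final rescaling by a factor depending on $d$ puts all supports in $\mathbb B$.

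In the construction, a set of measurements with probability of order $\eta$ can come from either of two distant groups of signals. Under the alternatives, a hidden pattern reveals the group without changing the density of these measurements.

**Step 1: ingredients.** Let $w_0$ be the probability density proportional to $\exp(-1/(x(1-x)))$ on $(0,1)$. Put $w=w_0*\mathbf 1_{[0,1]}$ and $W=w*w$.

The function $w$ satisfies the Gevrey bounds $\|w^{(n)}\|_\infty\le C^{n+1}(n!)^2$. By Leibniz's rule, so do the functions
$$
u(x)=x^jw(x)w(y_1-x),\qquad0\le j\le p,\quad y_1\in\mathbb R,
$$
with uniform constants. Integrating by parts and optimizing over $n$ gives $|\hat u(\omega)|\le Ce^{-c\sqrt{|\omega|}}$. We can therefore choose a period $\ell$ with $1/\ell=\lceil C\log^2K\rceil$ such that all these functions satisfy
$$
\sum_{n\ne0}|\hat u(2\pi n/\ell)|\le K^{-2}. \tag{7.8}
$$
Since $1/\ell$ is an integer, the integral of $w$ or $W$ against an $\ell$-periodic measure equals the mass of that measure per unit length.

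Put
$$
M=\lceil(20K/\sqrt\ell)^{1/3}\rceil,\qquad\eta=1/M,\qquad J=\lceil\ell M\rceil.
$$
Then $\eta$ is of order $(K\log K)^{-1/3}$, and $J\le2\ell M$ for large $K$.

We need a function $s:\mathbb R\to\{-1,1\}$ that is constant on consecutive intervals of length $\ell/(2J)$ and satisfies $s(x+\ell/2)=-s(x)$. We require its autocorrelation $r(t)=\ell^{-1}\int_0^\ell s(x)s(x+t)\,dx$ to satisfy
$$
\frac1\ell\int_0^\ell r(t)^2dt\le\frac3J. \tag{7.9}
$$
To find it, choose the $J$ signs on a half period independently and uniformly. Each Fourier coefficient $s_n$ is a sum of $J$ independent signs with coefficients of modulus at most $1/J$. Hence $\mathbb E|s_n|^2\le1/J$ and
$$
\mathbb E|s_n|^4\le3(\mathbb E|s_n|^2)^2\le(3/J)\,\mathbb E|s_n|^2.
$$
The left side of (7.9) is $\sum_n|s_n|^4$, while $\sum_n|s_n|^2=1$. So some choice of signs satisfies (7.9).

**Step 2: the noise and the signals.** Put $b=\mathbf 1_{[4,5)}$, $v=\mathbf 1_{[0,\eta)}+\mathbf 1_{[1,1+\eta)}$ and $Z=1+2\eta$. Define
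$$
\rho(e_1,e_2)=Z^{-1}w(e_1)\big[b(e_2)+v(e_2)(1+s(e_1))\big].
$$
This is a probability density with absolutely bounded height. Its total variation in the second direction is bounded by an absolute constant. In the first direction it is at most an absolute constant times $1+\eta J/\ell\le3$. After rescaling, $\rho\in\mathcal N(B_0)$.

Let
$$
\lambda=\tfrac14(\delta_{-4}+\delta_{-2})+\tfrac\eta4\sum_{i=0}^{M-1}(\delta_{i\eta}+\delta_{1+i\eta}),\qquad\mu_*(dx)=w(x_1)\,dx_1\,\lambda(dx_2).
$$
Write $\pi_a=\ell\sum_{n\in\mathbb Z}\delta_{a+n\ell}$. For $t=(t_i)\in[0,\ell)^M$, obtain $\mu_t$ from $\mu_*$ by replacing $dx_1$ with

- $\pi_{t_i}$ on the line $x_2=i\eta$;
- $\pi_{t_i+\ell/2}$ on the line $x_2=1+i\eta$.

Each $\mu_t$ is a probability measure.

Put $\sigma_i(y_1)=s(y_1-t_i)$. Let $\sigma(x_2,y_1)$ equal $\sigma_i(y_1)$ at $x_2=i\eta$, equal $-\sigma_i(y_1)$ at $x_2=1+i\eta$, and vanish at $x_2=-4,-2$. Define a probability law for $(X,Y)$ by
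$$
\tilde P_t(dx,dy)=Z^{-1}w(x_1)w(y_1-x_1)\big[b(y_2-x_2)+v(y_2-x_2)(1+\sigma(x_2,y_1))\big]\,dx_1\,\lambda(dx_2)\,dy.
$$
Define $\tilde P_*$ by the same formula with all $\sigma_i=0$.

We compare these laws with the true joint laws. By (7.8) and Poisson summation,
$$
\Big|\int u(x)s(y_1-x)\,dx\Big|\le K^{-2},\qquad\Big|\int u\,d\pi_a-\int u\,dx\Big|\le K^{-2}.
$$
Moreover, $s(y_1-x)=s(y_1-a)$ on the support of $\pi_a$. Consequently, for each monomial $q$ of degree at most $p$, including $q=1$, the true and modified functions $g_q$ differ pointwise by $O(K^{-2})$.

By (7.2) and (7.3), the corresponding values of $\kappa_p$ differ by $O(K^{-2})$. The laws of $K$ measurements differ by $O(1/K)$ in total variation. Both estimates are uniform in $t$ and hold for $\mu_*$ as well.

**Step 3: the kernel sizes differ.** Under each modified law, $Y_1$ has density $W$. Given $Y=y$, the coordinates $X_1,X_2$ are independent, and $X_1$ has density $w(x_1)w(y_1-x_1)/W(y_1)$. Let $D$ be the difference of two independent samples from this density, and put
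$$
G(y_1,\Delta)=\mathbb E\big[(D^2+\Delta^2)^{p/2}-|D|^p\big].
$$
Then $\kappa_p$ is the sum of $\mathbb E\,G(Y_1,X_2-X_2')$ and a term common to all the modified laws.

These laws agree outside $y_2\in[0,3)$. If $y_2\in j+[i\eta,(i+1)\eta)$ with $j\in\{0,1,2\}$, at most two values of $X_2$ are possible. Their joint densities with $Y$ are $W(y_1)/(4Z)$ times the following weights.

| $j$ | values of $X_2$ | weights $(\beta,\beta')$ |
|---|---|---|
| $0$ | $-4$ and $i\eta$ | $1$ and $\eta(1+\sigma_i)$ |
| $1$ | $i\eta$ and $1+i\eta$ | $\eta(1+\sigma_i)$ and $\eta(1-\sigma_i)$ |
| $2$ | $-2$ and $1+i\eta$ | $1$ and $\eta(1-\sigma_i)$ |

If the two values are at distance $\Delta$, the contribution of $y$ to $\mathbb E\,G$ has density
$$
\frac{W(y_1)}{4Z}\cdot\frac{2\beta\beta'}{\beta+\beta'}\,G(y_1,\Delta).
$$

For $j=1$, this vanishes under $\tilde P_t$ because $\sigma_i^2=1$. Under $\tilde P_*$, it integrates to at least $\eta/(4Z)$ because $G(y_1,1)\ge1$.

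For $j=0,2$, the factor $2\beta\beta'/(\beta+\beta')$ changes by $\pm2\eta\sigma_i+O(\eta^2)$. The function $WG$, taken to be zero where $W=0$, does not depend on $K$. It is continuous and compactly supported on $\mathbb R\times[0,5]$. Since $s(\cdot+\ell/2)=-s$ and $\ell\to0$, uniform continuity gives
$$
\int W(y_1)G(y_1,\Delta)s(y_1-t_i)\,dy_1\to0
$$
uniformly in $t_i$ and $\Delta\in[0,5]$. These two regions therefore change $\kappa_p$ by $o(\eta)$.

Together with Step 2, this gives
$$
\kappa_p(\mu_*)-\kappa_p(\mu_t)\ge\eta/5\quad\text{for all }t, \tag{7.10}
$$
provided $K$ is large.

**Step 4: the measurements are nearly indistinguishable.** Let $\tilde f_t,\tilde f_*$ be the modified measurement densities. By the table, they differ only in the regions $j=0,2$. There,
$$
\tilde f_t-\tilde f_*=\pm\frac{\eta W\sigma_i}{4Z},\qquad\tilde f_*=\frac{(1+\eta)W}{4Z}.
$$
It follows that
$$
\int\frac{\tilde f_t\tilde f_{t'}}{\tilde f_*}=1+\gamma\sum_ir(t_i-t_i'),\qquad\gamma=\frac{\eta^3}{2Z(1+\eta)}\le\eta^3.
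$$
Let $t,t'$ be independent and uniform on $[0,\ell)^M$. The variables $r(t_i-t_i')$ are independent and bounded by $1$. They are symmetric because $r(\cdot+\ell/2)=-r$. Using $K\gamma\le1$, the inequality $\cosh x\le1+x^2$ on $[-1,1]$, and (7.9), we find
$$
\begin{aligned}
1+\chi^2\big(\mathbb E_t\tilde f_t^{\otimes K},\tilde f_*^{\otimes K}\big)
&=\mathbb E\Big(1+\gamma\sum_ir(t_i-t_i')\Big)^K\\
&\le\big(\mathbb E\cosh(K\gamma\,r(t_0-t_0'))\big)^M\\
&\le\exp(3MK^2\eta^6/J)\le e^{3/400}.
\end{aligned}
$$
The total variation distance is thus at most $1/20$. By Step 2, it is at most $1/2$ for the true sample laws when $K$ is large. The testing bound and (7.10) give $R_K(\rho,p)\ge c\eta$. ∎

### 7.5 Proof of Theorem 3.3

**Part (i).** Let $\tilde f$ be obtained by Fourier inversion of the empirical characteristic function of the measurements, restricted to $|\omega|\le T$. Plancherel's theorem gives
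$$
\mathbb E\|\tilde f-f_\mu\|_2^2\le C\,T^d/K+C\int_{|\omega|>T}|\hat\rho|^2. \tag{7.11}
$$
We have $\|\rho(\cdot-t)-\rho\|_2^2\le B^2|t|$. Average this inequality over a centered Gaussian $t$ with covariance $T^{-2}\mathrm{Id}$. On the Fourier side the weight is $2(1-e^{-|\omega|^2/(2T^2)})$, so the integral in (7.11) is at most $C/T$.

Fix a countable subset of $\mathcal P$ whose measurement densities are $L^2$-dense among all the $f_\mu$. From it, choose $\hat\mu$ minimizing $\|f_{\hat\mu}-\tilde f\|_2$ up to $1/K$. Then
$$
\|f_{\hat\mu}-f_\mu\|_2\le2\|\tilde f-f_\mu\|_2+1/K. \tag{7.12}
$$
For $T=K^{1/(d+1)}$, the expectation is at most $CK^{-1/(2d+2)}$.

Split the integral (7.4) at $|\xi|=n/20$. Use (7.2) and (7.6) inside the ball, and $0\le Q_{e_\xi}\le1$ outside. This gives
$$
|\kappa_p(\hat\mu)-\kappa_p(\mu)|\le C\big(3^n\|f_{\hat\mu}-f_\mu\|_2+n^{-p}\big).
$$
Taking $n=\lfloor\log_3K/(4d+4)\rfloor$ proves (i).

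**Part (ii), Step 1: a signed measure with a spectral gap.** Put $r=\lceil p/2\rceil$. Since $p$ is not even, $r-1<p/2<r$. For $\Theta>1$, define
$$
s_j=\Theta^j,\qquad b_j=\prod_{l\ne j}(s_j-s_l)^{-1},\qquad\nu=\sum_{j=0}^rb_j\big(\delta_{\sqrt{s_j}}+\delta_{-\sqrt{s_j}}\big),
$$
where the indices run from $0$ to $r$. The $b_j$ are divided-difference weights, so $\sum_jb_js_j^m=0$ for $0\le m<r$. By symmetry, $\nu$ annihilates all polynomials of degree less than $2r$.

As $\Theta\to\infty$, we have $|b_j|\sim s_j^{-j}\prod_{l>j}s_l^{-1}$. Hence
$$
\frac{|b_{j+1}|s_{j+1}^{p/2}}{|b_j|s_j^{p/2}}\sim\Theta^{p/2-j}\to\infty\qquad(0\le j<r).
$$
Since $b_r>0$, we can fix $\Theta$ so that the positive and negative parts of $\nu$ satisfy
$$
\int|t|^pd\nu_+>2^{p+1}a\int|t|^pd\nu_-. \tag{7.13}
$$

Let $\chi$ be a real Schwartz function with $\hat\chi=1$ on $[-1,1]$, and put $\chi_L=L^{-1}\chi(\cdot/L)$ for $L\ge1$. Taylor's formula and the vanishing moments give
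$$
|\nu*\chi_L(t)|\le C_\nu L^{-1-2r}(1+|t|/L)^{-p-2}.
$$
Thus $\int|t|^p|\nu*\chi_L|\,dt=O(L^{p-2r})$, which tends to zero. For large $L$, the signed measure $\psi=\nu-\nu*\chi_L$ still satisfies (7.13). It has finite absolute moments of all orders, and $\hat\psi$ vanishes near $0$.

After a dilation and multiplication by a positive constant, we may assume that $\hat\psi=0$ on $[-1,1]$ and $\|\psi\|=1$. Then
$$
\varphi_1=\psi_++\tfrac12\delta_0,\qquad\varphi_0=\psi_-+\tfrac12\delta_0
$$
are probability measures. Put $I_i=\iint|t-t'|^pd\varphi_i\,d\varphi_i$. The atom at zero and the triangle inequality give
$$
\int|t|^pd\varphi_i\le I_i\le2^p\int|t|^pd\varphi_i.
$$
By (7.13), $I_1>2aI_0$. From now on, constants may also depend on $a$.

**Step 2: small copies of these measures.** Let $0\le w\le1$ be supported in $[-1,1]$ and equal to $1$ on $[-\frac14,\frac14]$. Write $\mathbf e_1$ for the first coordinate vector. For $\Lambda\ge1$, let $\mu_i$ be the image of
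$$
Z_i^{-1}w(t/\Lambda)\varphi_i(dt)
$$
under $t\mapsto(t/\Lambda)\mathbf e_1$. Here $Z_i\in[\frac12,1]$ is the normalizing constant.

We claim that, uniformly in $w$ and $\rho\in\mathcal N(B)$,
$$
\Lambda^p\kappa_p(\mu_i)\to I_i\qquad(\Lambda\to\infty). \tag{7.14}
$$
The distance in total variation norm between the law of $(X,Y)$ and the product of its marginals is
$$
\int\|\rho(\cdot-x)-f_{\mu_i}\|_1\,d\mu_i(x)\le B\iint|x-x'|\,d\mu_i\,d\mu_i\le C/\Lambda.
$$
Drawing $X'$ from the conditional law given $Y$ cannot increase this distance. Hence the law of $(X,X')$ is within $C/\Lambda$ of $\mu_i\otimes\mu_i$. Under both laws, $\Lambda|X-X'|$ has bounded $2p$-th moment. By Cauchy–Schwarz, its $p$-th moments differ by $O(\Lambda^{-1/2})$. Dominated convergence under the product law proves (7.14).

Next put $u_y(x)=w(x)\rho(y-x\mathbf e_1)$. Suppose $u_y$ has $n\ge2$ integrable weak derivatives. Fourier inversion and the spectral gap of $\psi$ give
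$$
|Z_1f_{\mu_1}(y)-Z_0f_{\mu_0}(y)|=\Big|\int u_y(t/\Lambda)\,d\psi(t)\Big|\le\frac1{2\pi}\int_{|\omega|\ge\Lambda}|\hat u_y|\le\Lambda^{1-n}\|u_y^{(n)}\|_1.
$$
Integration over $y\in2\mathbb B$ also bounds $|Z_1-Z_0|$. Therefore
$$
\|f_{\mu_1}-f_{\mu_0}\|_1\le C\Lambda^{1-n}\sup_y\|u_y^{(n)}\|_1. \tag{7.15}
$$

**Step 3: the noise.** Let $w$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with $n$ uniform densities on $[-\frac1{4n},\frac1{4n}]$. It satisfies the conditions of Step 2. It is also a probability density supported in $[-\frac34,\frac34]$, with variation at most $2$ and
$$
\|w^{(j)}\|_\infty\le(4n)^j\qquad(0\le j\le n).
$$
Let $\rho$ be the product of $w$ and the uniform density on the ball of radius $1/2$ in $\mathbb R^{d-1}$. If $d=1$, take $\rho=w$. Then $\rho\in\mathcal N(B_0)$, and Leibniz's rule gives $\|u_y^{(n)}\|_1\le C(8n)^n$.

Choose $n=\lceil2\log_2K\rceil$ and $\Lambda=16n$. By (7.15), the sample laws have total variation distance at most $CKn2^{-n}$, which tends to zero. Equation (7.14) and $I_1>2aI_0$ give the other two assertions. The testing bound with $a=2$ gives the minimax lower bound. ∎

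### 7.6 Proofs of Proposition 3.5 and Theorem 3.4

*Proof of Proposition 3.5.* For every $\xi$, independence gives
$$
\mathbb E\|(e_\xi(\mu_K-\mu))*\rho\|_2^2\le\|\rho\|_2^2/K\le B/K.
$$
The upper bound follows from (7.2) and (7.4).

For the lower bound, fix $x$ with $|x|=\min(1,1/B)$. Put $\rho_x=\rho(\cdot-x)$ and $\mu_s=(1-s)\delta_0+s\delta_x$. Then
$$
\kappa_p(\mu_s)=2|x|^p\int\frac{(1-s)\rho\cdot s\rho_x}{(1-s)\rho+s\rho_x}.
$$
This function of $s$ is concave and tends to zero as $s\to0$. It is positive on $(0,1)$ because $\|\rho-\rho_x\|_1<2$. Hence there are $s_0\in(0,1)$ and $c'>0$ such that
$$
\kappa_p(\mu_{s_0+\varepsilon})-\kappa_p(\mu_{s_0})\ge c'\varepsilon
$$
for all small $\varepsilon>0$.

If $\varepsilon$ is a sufficiently small multiple of $K^{-1/2}$, the two laws of $K$ signals are within total variation distance $1/2$. Including their measurements does not increase this distance. The testing bound finishes the proof. ∎

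*Proof of Theorem 3.4.* The density $\rho$ belongs to some $\mathcal N(B)$. Fix $\epsilon>0$, and let constants depend also on $\rho$ and $\epsilon$.

Suppose $p$ is even. Since $\hat\rho$ decays faster than every power, (7.11) and (7.12) with $T=K^{2\epsilon/d}$ give
$$
\mathbb E\|f_{\hat\mu}-f_\mu\|_2\le CK^{-1/2+\epsilon}.
$$
By (7.2), (7.3) and (7.5), the estimator $\kappa_p(\hat\mu)$ has expected error at most $C(\log K)^pK^{-1/2+\epsilon}$. Proposition 3.5 gives $R_K(\rho,p)\ge cK^{-1/2}$.

Suppose $p$ is not even. Use Steps 1 and 2 of the proof of Theorem 3.3(ii) with $a=2$, a fixed smooth cutoff $w$ and $\Lambda=K^\epsilon$. Fix $n$ with $\epsilon(n-1)\ge2$. By (7.15), the sample laws have total variation distance $O(1/K)$. By (7.14) and the testing bound,
$$
cK^{-p\epsilon}\le R_K(\rho,p)\le2^p
$$
for large $K$. In both cases, letting $\epsilon\to0$ proves the theorem. ∎
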